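\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Esp}{\mathbb{E}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\Be}{\mathsf{Be}}
\newcommand{\Bin}{\mathsf{Bin}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}

\title{\bf Label switching under Dirichlet, Geometric and Beta-Binomial stick-breaking priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Samplers for stick-breaking mixtures use label-switching moves to explore the orderings of the clusters. We bound the relaxation time of the chain that exchanges neighbouring labels, given a partition of $n$ observations into $k$ clusters. For the Dirichlet process, with the weights integrated out, it is $O(k^2)$ sweeps whatever the cluster sizes, and this order is attained. The same holds for the Geometric process given its parameter. For the Beta-Binomial priors that join these two models, with $\Be(1,\theta)$ marginals and dependence parameter $1\le\kappa\le\sqrt n$, the worst case is instead $n^{\Theta(\kappa)}$. It is exponential in $n$ when $\kappa$ is a small multiple of $n$, even if any two labels may be exchanged.

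As an application, for every Dirichlet process mixture and every data set, the relaxation time of the blocked Gibbs sampler with $k^2$ sweeps of exchanges per iteration lies between those of two marginal samplers of Neal, up to constants that depend only on $\theta$.
\end{abstract}

\noindent\textbf{\textit{Keywords:}} Beta-Binomial Markov chain, Dirichlet process prior, Label switching, Size-biased permutation, Spectral gap

\section{Introduction}

Many Bayesian nonparametric mixtures are driven by a random probability measure
\begin{equation}\label{eq:ssp}
\mu=\sum_{j\ge1}w_j\delta_{\xi_j},\qquad w_j=v_j\prod_{i<j}(1-v_i),
\end{equation}
whose atoms $\Xi=(\xi_j)$ are i.i.d.\ from a diffuse law $P_0$ and independent of the length variables (l.v.'s) $v_j$. The order of the weights $W=(w_j)$ is invisible in $\mu$, but it is part of the state of the algorithms that simulate \eqref{eq:ssp} directly. These are the \emph{conditional} samplers \citep{IJ01,W07,PR08}. Unlike the \emph{marginal} samplers \citep{N00}, they must explore not only the partition of the data, but also the assignment of its clusters to the labels $1,2,\ldots$

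The usual remedy is to add Metropolis moves that exchange two labels. Such moves were proposed by \citet{PISW06} and \citet{PR08}, and refined by \citet{HLR15}, who documented their effect on inference. Their support is empirical. We know of no bound on their rate of convergence, even for the Dirichlet process.

\citet{GMN20} approached the matter through the prior. In their Beta-Binomial stick-breaking (BBSB) process, the l.v.'s form a stationary Markov chain with $\Be(\alpha,\theta)$ marginals and a dependence parameter $\kappa$. For $\alpha=1$ and $\kappa=0$ this is the Dirichlet process, with weights in size-biased order. As $\kappa\to\infty$ it tends to the Geometric process of \citet{FMW10}, with decreasing weights. They put $\kappa$ forward as a means of tuning label switching and of balancing identifiability against mixing. \citet{GLMP26} have since extended the construction to general Markov l.v.'s, but the effect of dependence on label switching has not been quantified.

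We prove three results. First, under the Dirichlet process, exchanges of neighbouring labels relax in $O(k^2)$ sweeps, where $k$ is the number of clusters, regardless of the sample size and the cluster sizes. Second, any positive value of $\kappa$ destroys this uniformity: for $\alpha=1$ and $1\le\kappa\le\sqrt n$, the worst relaxation time is a power of $n$ whose exponent is of order $\kappa$. Third, once these moves are included, the blocked Gibbs sampler for a Dirichlet process mixture is never slower, up to constants, than the marginal Metropolis sampler of \citet{N00}. The classical comparison of samplers with and without integrated parameters goes in the opposite direction \citep{LWK94}; see \citet{AMZ25} for recent theory on finite mixtures.

The closest mathematical work concerns adjacent transposition chains in which the odds of exchanging two items depend on those items alone. \citet{F03} conjectured that, under a monotonicity condition, the unbiased chain is the slowest. \citet{BMRS13} obtained partial results, and \citet{GZ26} proved the conjecture. The Geometric process gives a chain of this type, and our treatment of it adds to their argument only the handling of empty labels. The Dirichlet and BBSB priors do not, because there the odds depend on the other clusters too.

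Section~\ref{sec:chain} introduces the label-switching chain, and Section~\ref{sec:main} states the bounds on its relaxation time. Section~\ref{sec:mix} turns to complete samplers for mixtures, and Section~\ref{sec:ill} shows how the bottlenecks arise. All proofs are in the Appendix.

\section{Label-switching Markov chain}\label{sec:chain}

Fix a partition of $n$ observations into clusters of sizes $n_1,\ldots,n_k$. A \emph{labelling} is a vector $\ell=(\ell_1,\ldots,\ell_k)$ of distinct positive integers. Let $a_j$ be the size of the cluster with label $j$, with $a_j=0$ if that label is empty, and put $N_j=\sum_{i\ge j}a_i$. We call $(a_1,\ldots,a_{\max\ell})$ the \emph{word} of $\ell$. Since the atoms are i.i.d., the posterior law of $\ell$ given the partition involves neither the kernel nor the data. It is
\begin{equation}\label{eq:pi}
\pi(\ell)=\frac{p(\ell)}{\Phi},\qquad p(\ell)=\Esp\prod_{j\ge1}v_j^{a_j}(1-v_j)^{N_{j+1}},\qquad \Phi=\sum_\ell p(\ell),
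\end{equation}
where $\Phi=\Phi(n_1,\ldots,n_k)$ is the exchangeable partition probability function.

The \emph{swap chain} runs in continuous time. For each $j$, at rate one, it proposes to exchange the contents of labels $j$ and $j+1$, and it accepts by the Metropolis rule for $\pi$. At most $2k$ values of $j$ can change the state, so a unit of time amounts to one sweep. Its Dirichlet form and its relaxation time, or inverse spectral gap, are
\[
\cE(F)=\sum_{\{\ell,\ell'\}}\min\{\pi(\ell),\pi(\ell')\}\,\big(F(\ell)-F(\ell')\big)^2,\qquad
\tau(n_1,\ldots,n_k)=\sup_F\frac{\Var_\pi(F)}{\cE(F)}.
\]
The sum is over unordered pairs that differ by one swap, and the supremum is over bounded non-constant $F$. The weights are integrated out here, as in \citet{PISW06}. A reversible swap that carries the l.v.'s along has flux at most $\min\{\pi(\ell),\pi(\ell')\}$ between $\ell$ and $\ell'$, so our lower bounds apply to such moves as well.

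We also write $\ell=(\sigma,e)$. Here $\sigma_1,\ldots,\sigma_k$ are the clusters in order of increasing label, and $e_r$ is the length of the \emph{gap} of empty labels just before $\sigma_r$. Put $A_r=\sum_{s\ge r}n_{\sigma_s}$, with $A_{k+1}=0$.

The BBSB prior with parameters $(\kappa,\alpha,\theta)$ is generated by
\[
v_j\mid x_{j-1}\sim\Be(\alpha+x_{j-1},\theta+\kappa-x_{j-1}),\qquad x_j\mid v_j\sim\Bin(\kappa,v_j),\qquad j\ge1,
\]
where $x_0$ has the stationary law $\mathsf m(x)=\binom\kappa x(\alpha)_x(\theta)_{\kappa-x}/(\alpha+\theta)_\kappa$ and $(y)_m$ is the rising factorial. Integration in \eqref{eq:pi} gives the following.

\begin{prop}\label{prop:law}
\begin{itemize}
\item[\emph{a)}] If $\kappa=0$, then $\pi(\ell)\propto\prod_{j}f(N_j)=\prod_{r=1}^kf(A_r)^{e_r+1}$, with $f(N)=(\theta)_N/(\alpha+\theta)_N$. For Geometric weights, $v_j\equiv\lambda$, the same holds with $f(N)=(1-\lambda)^N$.
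\item[\emph{b)}] For any $\kappa$, $p(\ell)=\mathsf m\,T_{a_1,N_2}\cdots T_{a_{\max\ell},0}\,\mathbf 1$, where $B$ is the Beta function and
\[
T_{a,N}(x,y)=\binom\kappa y\frac{B(\alpha+a+x+y,\ \theta+N+2\kappa-x-y)}{B(\alpha+x,\ \theta+\kappa-x)},\qquad 0\le x,y\le\kappa.
\]
\end{itemize}
\end{prop}

For the Dirichlet process $f(N)=\theta/(\theta+N)$. Summing over $e$ recovers the fact \citep{DT86} that $\sigma$ is a size-biased permutation, with the Plackett--Luce law
\begin{equation}\label{eq:luce}
\nu(\sigma)=\prod_{r=1}^k n_{\sigma_r}/A_r .
\end{equation}
Our starting point is a Poincar\'e inequality for this law that is uniform in its parameters.

\begin{prop}\label{prop:luce}
For all positive real numbers $n_1,\ldots,n_k$ and every function $F$ of $\sigma$,
\[
\Var_\nu(F)\le 32k^2\sum_{\{\sigma,\sigma'\}}\min\{\nu(\sigma),\nu(\sigma')\}\big(F(\sigma)-F(\sigma')\big)^2,
\]
where the sum is over pairs that differ by an adjacent transposition.
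\end{prop}

\section{Relaxation times for Beta-Binomial stick-breaking priors}\label{sec:main}

We begin with the two models at the ends of the family.

\begin{theo}\label{theo:ends}
There is a universal constant $C$ such that, for all $k$ and all $n_1,\ldots,n_k$:
\begin{itemize}
\item[\emph{(i)}] under the Dirichlet process with total mass $\theta$, $\tau\le C(1+\theta)^2k^2$;
\item[\emph{(ii)}] under Geometric weights with a given $\lambda\in(0,1)$, $\tau\le C\lambda^{-2}k^2$.
\end{itemize}
In both cases $\tau\ge(k^2-1)/12$ when the clusters have equal sizes.
\end{theo}

Neither bound contains $n$. The intermediate priors behave very differently.

\begin{theo}\label{theo:bb}
Consider the BBSB prior with $\kappa\ge1$. There are constants $c,C>0$, depending only on $(\alpha,\theta)$, with the following properties.
\begin{itemize}
\item[\emph{(i)}] If $\alpha=1$, then $\tau\le(n+\kappa)^{C\kappa}$ for every partition of $n$ observations.
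\item[\emph{(ii)}] For any $\alpha$, two clusters of size $n/2$ have $\tau\ge(cn/\kappa)^\kappa$.
\item[\emph{(iii)}] For any $\alpha$, take three clusters with sizes in the ratio $25:25:1$, and let $\kappa\le cn$. Every $\pi$-reversible transition kernel that exchanges at most two labels per step, adjacent or not, has relaxation time at least $n^{-C}e^{c\kappa}$.
\end{itemize}
\end{theo}

Parts (i) and (ii) together identify the role of the dependence parameter.

\begin{cor}
Let $\alpha=1$, and let $\tau_n^*$ be the maximum of $\tau$ over partitions of at most $n$ observations. There are $n_0$ and $C$, depending only on $\theta$, such that
\[
n^{\kappa/3}\le\tau^*_n\le n^{C\kappa}\qquad\text{for all }n\ge n_0\text{ and }1\le\kappa\le\sqrt n .
\]
\end{cor}

\subsection{Partition probabilities}

The proof of Theorem~\ref{theo:bb}(i) also bears on the question of \citet{GMN20} about $\Phi$. Up to a factor that does not grow with $k$, dependence acts as an increase of the total mass from $\theta$ to $\theta+\kappa$.

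\begin{prop}\label{prop:eppf}
For $\alpha=1$, $\kappa\ge1$ and every partition, with $C$ depending only on $\theta$,
\[
\left|\log\Phi(n_1,\ldots,n_k)-\log\frac{(\theta+\kappa)^k\prod_i(n_i-1)!}{(\theta+\kappa)_n}\right|\le C\kappa\log(n+\kappa).
\]
\end{prop}

\section{Gibbs samplers for mixtures}\label{sec:mix}

Let $y_1,\ldots,y_n$, with $n\ge2$, be modelled as i.i.d.\ from $\int g(\cdot|s)\mu(ds)$. We assume only that the marginal likelihood is finite and positive. Let $d_i$ be the label of observation $i$, and put $z=(\xi_{d_1},\ldots,\xi_{d_n})$. All samplers are taken in their random-scan, continuous-time form, scaled so that each observation is updated once per unit of time.

The \emph{conditional sampler} has state $(z,\ell)$ and three updates.
\begin{itemize}
\item[(a)] At rate one, draw $W$ and the atoms of the empty labels from their full conditional. Then draw all $d_i$ independently, with $\Prob[d_i=j]\propto w_jg(y_i|\xi_j)$.
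\item[(b)] At rate one, draw the occupied atoms from their full conditional.
\item[(c)] Run the swap chain at speed $k^2$, where $k$ is the current number of clusters.
\end{itemize}
Update (c) uses $O(k^3)$ proposals per unit of time and does not touch the data. Denote the relaxation time of this sampler by $\tau_{\rm cond}$.

For the Dirichlet process, the two \emph{marginal samplers} have state $z$. They perform (b), and they update each $z_i$ at rate one. The Gibbs version draws $z_i$ from its full conditional. The Metropolis version proposes $s$ from $(\theta P_0+\sum_{l\ne i}\delta_{z_l})/(\theta+n-1)$ and accepts it with probability $\min\{1,g(y_i|s)/g(y_i|z_i)\}$. These are Algorithms 2 and 5 of \citet{N00}. Denote their relaxation times by $\tau_{\rm Gibbs}$ and $\tau_{\rm Met}$.

\begin{theo}\label{theo:mix}
For every Dirichlet process mixture and every data set,
\[
\tau_{\rm Gibbs}\le\tau_{\rm cond}\le C(1+\theta)^2(1+\tau_{\rm Met}),
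\]
where $C$ is universal. If moreover $g(y_i|s)\le Lg(y_i|s')$ for all $i,s,s'$, then $\tau_{\rm Met}\le L\tau_{\rm Gibbs}$.
\end{theo}

The first inequality is the familiar benefit of integrating parameters out. The second is the new one, and its constant is free of the sample size, the dimension, the kernel and the base measure. The next result shows that update (c) is needed, and that Theorem~\ref{theo:bb}(ii) persists when the partition is also sampled.

\begin{prop}\label{prop:mix}
\begin{itemize}
\item[\emph{(i)}] If update \emph{(c)} is omitted, then for each $\theta$ there are Dirichlet process mixtures and data sets with $n=2$, $\tau_{\rm Met}\le1$ and $\tau_{\rm cond}$ arbitrarily large.
\item[\emph{(ii)}] For every $\kappa\ge1$ and even $n$, there are a kernel, a base measure and a data set for which the BBSB mixture has $\tau_{\rm cond}\ge(cn/\kappa)^\kappa$, with $c=c(\alpha,\theta)>0$.
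\end{itemize}
Both statements remain true if update \emph{(a)} uses slice variables.
\end{prop}

\section{Illustrations}\label{sec:ill}

Given a labelling of large clusters, $v_j$ is close to $u_j=a_j/N_j$. The prior penalizes jumps between consecutive l.v.'s, and the penalty is governed by
\[
b(u,u')=\sqrt{uu'}+\sqrt{(1-u)(1-u')}\le1,\qquad R(\ell)=\prod_{j<\max\ell}b(u_j,u_{j+1}).
\]
Roughly, $\pi(\ell)$ is proportional to $R(\ell)^{2\kappa}$; Lemma~\ref{lem:laplace} makes this precise for three clusters.

Take first two equal clusters with word $(0,m,m)$, so that $u=(0,\frac12,1)$. To eliminate the empty label, the swap chain must separate the clusters. This puts a value $u_j=0$ next to a value $u_{j+1}=1$, and $b(0,1)=0$. This is the bottleneck in Theorem~\ref{theo:bb}(ii).

That trap has small posterior mass, but a bottleneck can also split the posterior in half. For three clusters with sizes in the ratio $1:1:2$, the decreasing order has $R=0.707\ldots$, whereas placing the large cluster in the middle gives $R=0.741\ldots$

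\begin{prop}\label{prop:bimodal}
Let the cluster sizes be $n/4,n/4,n/2$. There are $c,C>0$, depending only on $(\alpha,\theta)$, such that the following holds under the BBSB prior with $C\log n\le\kappa\le cn$. Each of the two labellings with word $(n/4,n/2,n/4)$ has posterior probability at least $\frac12-e^{-c\kappa}$, and the swap chain leaves it at rate at most $e^{-c\kappa}$.
\end{prop}

Thus a large $\kappa$, which favours decreasing weights a priori, can make the decreasing order of the clusters exponentially unlikely a posteriori.

\section{Discussion}

For the Dirichlet process, label switching has a cost that depends only on $\theta$ and the number of clusters. Once it is paid, the conditional sampler is bracketed by two marginal ones. Beta-Binomial dependence makes the worst-case cost a power of $n$ with exponent of order $\kappa$, at least for $\alpha=1$ and $\kappa\le\sqrt n$.

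Some restrictions should be kept in mind. Theorem~\ref{theo:ends}(ii) is conditional on $\lambda$. The upper bound in Theorem~\ref{theo:mix} is for the exact allocation step, not its slice version. The lower bounds concern exchanges of two labels on particular partitions, and do not preclude efficient moves that relabel many clusters at once. It remains open whether the swap chain is polynomially fast for $\alpha\ne1$, even when $\kappa=0$, and whether $\tau_n^*=n^{\kappa+O(1)}$ for $\alpha=1$.

\appendix
\section{Appendix}

The constants $c,C$ may change from line to line. We use the inequality of \citet{ES81} in the following form: if $F$ is a function of independent variables, and $F_i$ does not depend on the $i$th one, then $\Var(F)\le\sum_i\Esp(F-F_i)^2$.

\subsection{Proof of Propositions \ref{prop:law} and \ref{prop:luce}}

For Proposition~\ref{prop:law}(a), multiply the moments $(\alpha)_{a_j}(\theta)_{N_{j+1}}/(\alpha+\theta)_{N_j}$ to get
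\[
p(\ell)=\frac{\prod_i(\alpha)_{n_i}}{(\theta)_n}\prod_jf(N_j).
\]
The Geometric case is immediate from \eqref{eq:pi}. Part (b) follows from the Markov property, since $T_{a,N}(x,y)=\Esp[v_j^a(1-v_j)^N\mathbf 1\{x_j=y\}\mid x_{j-1}=x]$.

For Proposition~\ref{prop:luce} we need a Cheeger-type inequality for laws with increasing hazard.

\begin{lem}\label{lem:hazard}
Let $\rho(j)=h_j\prod_{l<j}(1-h_l)$ for $j\ge1$, where $0<h_1\le h_2\le\cdots\le1$. Let $M$ be a positive integer with $h_M\ge1/M$, and put $c_j=\min\{\rho(j),\rho(j+1)\}$. Then, for bounded $F$,
\[
\Var_\rho(F)\le16M^2\sum_jc_j\big(F(j+1)-F(j)\big)^2 .
\]
\end{lem}

\begin{proof}
Let $G_j=\sum_{l\le j}\rho(l)$. Monotonicity gives $c_j\ge h_j(1-G_j)$ and $G_j\le\min\{jh_j,1\}\le Mh_j$. Hence $G_j(1-G_j)\le Mc_j$. Choose $t$ so that $\phi=(F-t)|F-t|$ has mean zero, and put $V=\Esp(F-t)^2=\Esp|\phi|$. For independent $X,X'\sim\rho$,
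\[
V\le\Esp|\phi(X)-\phi(X')|\le2\sum_jG_j(1-G_j)|\phi(j+1)-\phi(j)|\le2M\sum_jc_j|\phi(j+1)-\phi(j)|.
\]
Now $|\phi(j+1)-\phi(j)|\le|F(j+1)-F(j)|\,(|F(j+1)-t|+|F(j)-t|)$. By Cauchy--Schwarz,
\[
V\le2M(4V)^{1/2}\Big(\sum_jc_j\big(F(j+1)-F(j)\big)^2\Big)^{1/2}.
\]
Since $\Var_\rho(F)\le V$, the result follows.
\end{proof}

\noindent\textbf{Proof of Proposition \ref{prop:luce}.} The increasing order of independent exponential variables $X_i$ with rates $n_i$ has law $\nu$. The order $\sigma^{-i}$ of the items other than $i$ does not depend on $X_i$, so
\[
\Var_\nu(F)\le\sum_i\Esp\,\Var(F\mid\sigma^{-i}).
\]
Let $A'_1>\cdots>A'_k=0$ be the tail sums of $\sigma^{-i}$. Dividing \eqref{eq:luce} by the same formula for $\sigma^{-i}$ shows that, given $\sigma^{-i}$, item $i$ has position $j$ with probability $h_j\prod_{l<j}(1-h_l)$, where $h_j=n_i/(n_i+A'_j)$. This hazard increases to $h_k=1$, however the other items are arranged. Apply Lemma~\ref{lem:hazard} with $M=k$. Moving $i$ by one position is an adjacent transposition, and each such transposition arises for two values of $i$. \qed

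\subsection{Proof of Theorem \ref{theo:ends}}

We first deal with the empty labels. Let $\mathbf 1_r$ be the $r$th unit vector, with $\mathbf 1_{k+1}=0$. If $e_r\ge1$, an empty label can be deleted from gap $r$ by moving $\sigma_r,\ldots,\sigma_k$ in turn one step to the left. This \emph{deletion path} visits
\begin{equation}\label{eq:path}
(\sigma,\ e-\mathbf 1_r+\mathbf 1_s),\qquad s=r,\ldots,k+1 .
\end{equation}
It consists of at most $k$ swaps. One of these swaps, together with $r$, determines $(\sigma,e)$. So each pair $\{\ell,\ell'\}$ is a step of at most $k$ deletion paths.

\begin{lem}\label{lem:gaps}
In the setting of Proposition~\ref{prop:law}\emph{(a)}, let $q=f(1)$ and $D=\Esp\,\Var(F\mid\sigma)$. Then
\[
D\le64(1-q)^{-2}k^2\cE(F).
\]
Further, let $\Omega$ be an event, on any space carrying $\ell\sim\pi$, with $\Prob[\Omega\mid\sigma]\ge1/4$. Then
\[
\Var(F)\le9D+8\,\Prob[\Omega]\,\Var(F\mid\Omega).
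\]
\end{lem}

\begin{proof}
Given $\sigma$, the $e_r$ are independent and geometric, with constant hazards $1-f(A_r)\ge1-q$. The Efron--Stein inequality and Lemma~\ref{lem:hazard}, with $M=\lceil(1-q)^{-1}\rceil$, give
\[
D\le\frac{64}{(1-q)^2}\sum_{r}\sum_{(\sigma,e):\,e_r\ge1}\pi(\sigma,e)\big(F(\sigma,e)-F(\sigma,e-\mathbf 1_r)\big)^2.
\]
The state \eqref{eq:path} has probability $\pi(\sigma,e)f(A_s)/f(A_r)\ge\pi(\sigma,e)$. By Cauchy--Schwarz along the deletion paths, the double sum is at most $k^2\cE(F)$.

For the second claim, put $\bar F=\Esp[F\mid\sigma]$ and $t=\Esp[F\mid\Omega]$. Then $\Var(F)=D+\Var(\bar F)$, and
\[
\Var(\bar F)\le4\,\Esp[(\bar F-t)^2\mathbf 1_\Omega]\le8D+8\,\Esp[(F-t)^2\mathbf 1_\Omega].\qedhere
\]
\end{proof}

\noindent\textbf{Proof of (i).} Take the variables $X_i$ above and an independent Poisson process $\mathcal H$ of rate $\theta$ on $(0,\infty)$. Let $\ell_i$ be the rank of $X_i$ in $\mathcal H\cup\{X_1,\ldots,X_k\}$. By lack of memory, a labelling $\ell$ has probability $\theta^{-k}\prod_in_i\prod_j\theta/(\theta+N_j)$, so $\ell\sim\pi$.

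Let $\ell^{-i}$ be the labelling of the other clusters after $X_i$ is erased, and let $N'_j$ be its tail counts. The pair $(\ell^{-i},\ell_i)$ determines $\ell$, and increasing $\ell_i$ by one with $\ell^{-i}$ fixed is a swap. Dividing the probability of $\ell$ by that of $\ell^{-i}$ shows that, given $\ell^{-i}$, the label $\ell_i$ has the non-decreasing hazard
\[
h_j=n_i/(n_i+\theta+N_j').
\]
Put $M=\lceil(1+4\theta)k\rceil$. On the event $\{\max\ell^{-i}<M\}$ we have $h_M\ge1/(1+\theta)\ge1/M$, so Lemma~\ref{lem:hazard} applies there.

Define
\[
\Omega=\{X_i\le2k\text{ for all }i\}\cap\{\#(\mathcal H\cap[0,2k])\le4\theta k\}.
\]
Since $\Esp[\max_iX_i\mid\sigma]=\sum_r1/A_r\le k$, Markov's inequality and independence give $\Prob[\Omega\mid\sigma]\ge1/4$. On $\Omega$ we have $\max\ell^{-i}<M$ for all $i$. Conditionally on $\Omega$, the variables $X_1,\ldots,X_k,\mathcal H$ are still independent. Apply the Efron--Stein inequality under this conditional law, using $\Esp[F\mid\ell^{-i}]$ for the coordinate $X_i$ and $\Esp[F\mid\sigma]$ for the coordinate $\mathcal H$. This yields
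\[
\Prob[\Omega]\,\Var(F\mid\Omega)\le\sum_i\Esp\big[\Var(F\mid\ell^{-i})\mathbf 1\{\max\ell^{-i}<M\}\big]+D\le32M^2\cE(F)+D.
\]
Lemma~\ref{lem:gaps}, with $1-q=1/(1+\theta)$, completes the proof.

\medskip
\noindent\textbf{Proof of (ii).} Let $M=\lceil2k/\lambda\rceil$ and $\Omega=\{\max\ell\le M\}$. As $\Esp[\max\ell\mid\sigma]\le k/\lambda$, we have $\Prob[\Omega\mid\sigma]\ge1/2$. By Lemma~\ref{lem:gaps} it suffices to show that
\begin{equation}\label{eq:box}
\Prob[\Omega]\,\Var(F\mid\Omega)\le M^2\cE(F).
\end{equation}
This is a case of Fill's conjecture. For completeness we give the projection argument, which goes back to \citet{K88} and was applied to that conjecture by \citet{GZ26}.

Regard the $M-k$ empty labels as distinct clusters of size zero. The law given $\Omega$ lifts to the law on permutations proportional to $\prod_i\gamma_i^{-\ell_i}$, where $\gamma_i=(1-\lambda)^{-n_i}$. Let $I-H_j$ be the orthogonal projection on the functions invariant under the swap of $j$ and $j+1$. If $|j-l|\ge2$, the projections $H_j$ and $H_l$ commute, so $\langle H_jF,H_lF\rangle\ge0$.

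Now fix the contents of all labels but $j,j+1,j+2$. Number the three remaining clusters $1,2,3$, and write $(x,y,z)$ for their order. The cosines of the principal angles between the functions of $x$ and those of $z$ are the singular values of the $3\times3$ matrix with zero diagonal and entries
\[
\big(\Prob[x\mid z]\,\Prob[z\mid x]\big)^{1/2}=\Big(\frac{\gamma_x\gamma_y}{(\gamma_x+\gamma_y)(\gamma_y+\gamma_z)}\Big)^{1/2}.
\]
Put $\eta=\gamma_1\gamma_2\gamma_3/\prod_{x<y}(\gamma_x+\gamma_y)\le1/8$. The matrix has largest singular value $1$, determinant $2\eta$ and squared Frobenius norm $1+4\eta$. So its other two singular values equal $\sqrt{2\eta}\le1/2$. Splitting the space into the common invariant lines and planes of the two projections gives
\[
\langle H_jF,H_{j+1}F\rangle\ge-\tfrac12\|H_jF\|\,\|H_{j+1}F\|.
\]
Hence, with $t_j=\|H_jF\|$ for $0<j<M$ and $t_0=t_M=0$,
\[
\Big\|\sum_jH_jF\Big\|^2\ge\frac12\sum_{j=0}^{M-1}(t_{j+1}-t_j)^2\ge\frac1{M^2}\sum_jt_j^2 .
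\]
So every non-zero eigenvalue of $\sum_jH_j$ is at least $M^{-2}$, and its kernel consists of the constants. Its conductances have the form $\pi\pi'/(\pi+\pi')\le\min\{\pi,\pi'\}$, which proves \eqref{eq:box}.

\medskip
\noindent\textbf{The lower bound.} For equal sizes, the position $F$ of cluster $1$ in $\sigma$ is uniform on $\{1,\ldots,k\}$. From any state at most one swap increases $F$, and it does so by one. Thus $\cE(F)\le1$, while $\Var(F)=(k^2-1)/12$. \qed

\subsection{Proof of Theorem \ref{theo:bb}(i) and Proposition \ref{prop:eppf}}

Here $\alpha=1$. Put $\beta=\theta+\kappa$ and $Q=(n+\kappa)^\kappa\ge2$. Write $X\approx Y$ if $Q^{-C}\le X/Y\le Q^C$, with $C$ depending only on $\theta$. For a block $U$ of consecutive labels, let $[U]$ be the $(0,0)$ entry of the product of its matrices $T_{a_j,N_{j+1}}$, and set $[U]=1$ for the empty block.

The ratio $T_{a,N}(x,y)/T_{a,N}(0,0)$ is $\binom\kappa y$ times at most $3\kappa$ quotients of numbers in the interval $[\min\{1,\theta\},\,1+\theta+n+2\kappa]$. So all entries of $T_{a,N}$ are $\approx T_{a,N}(0,0)$. Applying this to the first and last factors of a product gives, uniformly in the lengths of the blocks,
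\begin{equation}\label{eq:split}
[UU']\approx[U][U'],\qquad p(\ell)\approx[\text{word of }\ell].
\end{equation}
Also $T_{0,N}(0,0)=\beta/(\theta+2\kappa+N)\approx1$. Hence inserting one empty label changes $p$ by a factor $\approx1$.

Fix $\sigma$. For $1\le r\le k+1$, let $U_r(e)$ be the initial block consisting of the gaps $e_1,\ldots,e_r$ and the clusters $\sigma_1,\ldots,\sigma_{r-1}$, with the convention $e_{k+1}=0$.

\begin{lem}\label{lem:compare}
For $1\le r\le k+1$, with $|e|=e_1+\cdots+e_r$,
\[
\sum_e(1+|e|)^2\,[U_r(e)]\approx[U_r(0)]\approx Z_r:=\frac{A_r!}{n!}\prod_{s<r}\frac{\beta\,n_{\sigma_s}!}{A_s}.
\]
\end{lem}

\begin{proof}
Write $\theta=m+t_0$, with $m\ge0$ an integer and $t_0\in(0,1]$. For $t\in\{t_0,\theta+2\kappa\}$ define
\[
Z_r(t)=\prod_{s<r}\beta B(1+n_{\sigma_s},t+A_{s+1})=\frac{\Gamma(t+A_r)}{\Gamma(t+n)}\prod_{s<r}\frac{\beta\,n_{\sigma_s}!}{t+A_s}.
\]
The numbers $A_1,\ldots,A_k$ are distinct integers in $[1,n]$, so $\sum_s1/A_s\le1+\log n$ and $\prod_s(1+t/A_s)\approx1$. Also $\Gamma(t+A)\approx A!$ for $0\le A\le n$. Therefore $Z_r(t)\approx Z_r$. Keeping only the $(0,0)$ entry of each matrix gives $[U_r(0)]\ge Z_r(\theta+2\kappa)$.

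For the upper bound, note that for $0\le x\le\kappa$ the density of $\Be(1+x,\beta-x)$ satisfies
\[
\beta\binom{\beta-1}xv^x(1-v)^{\beta-1-x}\le\beta(1-v)^{t_0-1}\,\Bin(x\mid\kappa+m,v)\le\beta(1-v)^{t_0-1}.
\]
So the row sums of $T_{a,N}$ are at most $\beta B(1+a,t_0+N)$. For $a=0$ and $N\ge1$ they are thus at most $\beta/N$. They are also at most $\max_x\Esp[1-v_j\mid x_{j-1}=x]=\beta/(\beta+1)$. With $\rho_s=\min\{\beta/A_s,\beta/(\beta+1)\}$ we obtain $[U_r(e)]\le Z_r(t_0)\prod_s\rho_s^{e_s}$. Since $1+|e|\le\prod_s(1+e_s)$,
\[
\sum_e(1+|e|)^2[U_r(e)]\le Z_r(t_0)\prod_{s\le k}(1-\rho_s)^{-4}.
\]
If $A_s\ge2\beta$, then $(1-\rho_s)^{-1}\le\exp(2\beta/A_s)$. At most $2\beta$ indices remain, and for these $(1-\rho_s)^{-1}\le\beta+1$. So the last product is at most $Q^C$.
\end{proof}

Taking $r=k+1$ gives
\[
p(\sigma,0)\approx\sum_ep(\sigma,e)\approx\frac{\beta^k\prod_i(n_i-1)!}{n!}\,\nu(\sigma).
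\]
Summing over $\sigma$ and using $(\beta)_n\approx n!$ proves Proposition~\ref{prop:eppf}. It also shows that $\pi(\sigma,0)\approx\sum_e\pi(\sigma,e)\approx\nu(\sigma)$. Put $F_0(\sigma,e)=F(\sigma,0)$. An adjacent transposition of a labelling without gaps is a swap, so Proposition~\ref{prop:luce} yields
\begin{equation}\label{eq:F0}
\Var_\pi(F_0)\le Q^C\,\Var_\nu\big(F(\cdot,0)\big)\le Q^C\cE(F).
\end{equation}

It remains to compare $F$ with $F_0$. For $\ell=(\sigma,e)$ and $0\le t\le|e|$, let $\ell^{(t)}$ be the labelling obtained by deleting the $t$ leftmost empty labels. If $|e|\ge1$, put $\Delta(\ell)=F(\ell)-F(\ell^{(1)})$. As $\sum_{t\ge0}(1+t)^{-2}\le2$,
\[
\big(F(\ell)-F_0(\ell)\big)^2\le2\sum_{t<|e|}(1+t)^2\Delta(\ell^{(t)})^2 .
\]
Fix $\ell'$, and let $r$ be its first non-empty gap, so that its word is $U_r(0)U'$ for some block $U'$. The pairs $(\ell,t)$ with $\ell^{(t)}=\ell'$ are exactly those in which $\ell$ has word $U_r(e')U'$ and $t=|e'|$, for some $e'$. By \eqref{eq:split} and Lemma~\ref{lem:compare}, the sum of $(1+t)^2\pi(\ell)$ over these pairs is at most $Q^C\pi(\ell')$. Hence
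\[
\Esp(F-F_0)^2\le Q^C\sum_{\ell'}\pi(\ell')\Delta(\ell')^2 .
\]
Each state on the deletion path from $\ell'$ to $\ell'^{(1)}$ is obtained from $\ell'^{(1)}$ by inserting at most one empty label, so its probability is $\approx\pi(\ell')$. Cauchy--Schwarz along these paths bounds the last sum by $Q^Ck^2\cE(F)$. Together with \eqref{eq:F0}, this gives $\Var_\pi(F)\le Q^C\cE(F)$. \qed

\subsection{Proof of Theorem \ref{theo:bb}(ii)--(iii) and Proposition \ref{prop:bimodal}}

Now $\alpha$ is arbitrary. We write $p$ as a function of the word, and $p_0$ for its value when $\kappa=0$. With respect to $\Be(\alpha,\theta)$, the l.v.'s have transition density
\[
\psi(v,v')=\sum_{x=0}^\kappa\Bin(x\mid\kappa,v)\,\Bin(x\mid\kappa,v')/\mathsf m(x).
\]
The binomial theorem gives $\sum_x(\Bin(x\mid\kappa,v)\Bin(x\mid\kappa,v'))^{1/2}=b(v,v')^\kappa$. Thus
\begin{equation}\label{eq:psi}
(\kappa+1)^{-1}b^{2\kappa}\le\psi\le Hb^{2\kappa}\le H,\qquad H:=\max_x1/\mathsf m(x)\le(2\kappa)^C.
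\end{equation}
For independent $V_j\sim\Be(\alpha+a_j,\theta+N_{j+1})$ we have
\begin{equation}\label{eq:tilt}
p(\ell)=p_0(\ell)\,\Esp\prod_{j<\max\ell}\psi(V_j,V_{j+1}).
\end{equation}
By stationarity of the l.v.'s, prefixing an empty label to a word cannot increase $p$. So the labellings with a given word that starts with $0$ have total posterior probability at most $1/2$.

\medskip
\noindent\textbf{Proof of (ii).} Let $m=n/2$, and let $\cT$ consist of the two labellings with word $(0,m,m)$. Each has two neighbours outside $\cT$, with words $(m,0,m)$ and $(0,m,0,m)$. The test function $\mathbf 1_\cT$ therefore gives
\[
\tau\ge\frac{p(0,m,m)}{4\,p(m,0,m)} .
\]
For the word $(0,m,m)$, the product $b(V_1,V_2)^2b(V_2,V_3)^2$ is at least $(1-V_1)(1-V_2)V_2V_3$, whose mean is bounded below uniformly in $m$. By \eqref{eq:psi}, \eqref{eq:tilt} and Jensen's inequality, $p(0,m,m)\ge c^\kappa p_0(0,m,m)$.

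For the word $(m,0,m)$, we have $b(V_2,V_3)^2\le2(V_2+1-V_3)$, where $V_2\sim\Be(\alpha,\theta+m)$ and $1-V_3\sim\Be(\theta,\alpha+m)$. Both variables have $\kappa$th moment at most $(C\kappa/m)^\kappa$. Hence $p(m,0,m)\le(C\kappa/m)^\kappa p_0(m,0,m)$. Finally, Proposition~\ref{prop:law}(a) gives
\[
\frac{p_0(0,m,m)}{p_0(m,0,m)}=\frac{f(2m)}{f(m)}=\prod_{i=m}^{2m-1}\frac{\theta+i}{\alpha+\theta+i}\ge e^{-\alpha},
\]
and (ii) follows. \qed

\begin{lem}\label{lem:laplace}
Consider three clusters with sizes in fixed positive proportions. Fix $\omega\in(0,1)$ and put $P=p_0(n_1,n_2,n_3)$. There are $c,C>0$, depending on $\alpha$, $\theta$, $\omega$ and the proportions, such that for $1\le\kappa\le cn$:
\begin{itemize}
\item[\emph{a)}] $p(\ell)\ge n^{-C}P\omega^{2\kappa}$ whenever $R(\ell)>\omega$ and $\max\ell\le9$;
\item[\emph{b)}] $\sum_{\ell:\,R(\ell)<\omega}p(\ell)\le n^CP\omega^{2\kappa}$.
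\end{itemize}
\end{lem}

\begin{proof}
There are finitely many labellings with $\max\ell\le9$. For these, $n^{-C}\le p_0(\ell)/P\le n^C$, because $n^{-C}\le f(N)\le1$ for $N\le n$. Chernoff's bound for Beta variables gives $\Prob[|V_j-u_j|>\varepsilon]\le C_\varepsilon e^{-c_\varepsilon n}$. Since $b$ is continuous, (a) follows from \eqref{eq:psi} and \eqref{eq:tilt}.

Call $\ell$ \emph{reduced} if every gap has length at most two. Any labelling arises from a reduced one by lengthening gaps of length two. This leaves $R$ unchanged, because $b(0,0)=1$. Regard the added labels as lying between the two original ones, and bound by $H$ the factors $\psi$ that link them to those two. A block of $i$ added labels then factors out of the integral defining $p$. It contributes at most
\[
H^2\,\Esp\prod_{j=1}^i(1-v_j)\le H^2\Big(1-\frac{\alpha}{\alpha+\theta+\kappa}\Big)^i,
\]
and the sum of this over $i$ is at most $n^C$. So the labellings arising from a reduced $\ell$ have total weight at most
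\[
n^CP\,\Esp\prod\nolimits'b(V_j,V_{j+1})^{2\kappa},
\]
where the product omits pairs of empty labels. If $R(\ell)<\omega$, this expectation is at most $\omega^{2\kappa}+C_\varepsilon e^{-c_\varepsilon n}$ for a sufficiently small fixed $\varepsilon$. For small $c$ the first term dominates, which proves (b).
\end{proof}

\noindent\textbf{Proof of (iii).} Measure sizes in units of $n/51$. Let $\cT$ consist of the two labellings with word $(0,25,25,1)$, for which
\[
R=\tfrac5{51}\big(1+25/\sqrt{26}\big)>0.578 .
\]
An exchange of two labels that leaves $\cT$ produces a word of one of the following kinds:
\begin{itemize}
\item $(1,25,25)$ or $(0,1,25,25)$, for which $R\le(1+\sqrt{50})/(2\sqrt{51})<0.566$;
\item $(25,0,25,1)$, or a word ending in $(1,25)$, for which $R\le1/\sqrt{26}$;
\item a word with an empty label just before the last cluster, for which $R=0$.
\end{itemize}
Let $\partial\cT$ be the set of labellings so obtained. By reversibility, the stationary flux out of $\cT$ is at most $\pi(\partial\cT)$. So the relaxation time is at least $\pi(\cT)/(2\pi(\partial\cT))$. By Lemma~\ref{lem:laplace}, this is at least $n^{-C}(0.578/0.566)^{2\kappa}$. \qed

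\medskip
\noindent\textbf{Proof of Proposition \ref{prop:bimodal}.} Measure sizes in units of $n/4$. The words $(1,2,1)$, $(2,1,1)$ and $(1,1,2)$ have, respectively,
\[
R=\tfrac13+\tfrac1{\sqrt6}>0.74,\qquad R=\tfrac1{\sqrt2}<0.71,\qquad R\le\tfrac1{\sqrt3}.
\]
Inserting an empty label cannot increase $R$, because $b(u,0)b(0,u')\le b(u,u')$. The three possible insertions in $(1,2,1)$ all give $R<0.65$. By Lemma~\ref{lem:laplace}, the words other than $(1,2,1)$ have total probability at most $n^C(0.71/0.74)^{2\kappa}$. The two remaining labellings are equally likely and do not differ by an adjacent swap. By reversibility, the flux out of either is at most that total probability. The assumption $\kappa\ge C\log n$ absorbs the polynomial factor. \qed

\subsection{Proof of Theorem \ref{theo:mix}}

Expectations and $L^2$ norms refer to the posterior, and $F$ is bounded. Updates (a) and (b) have Dirichlet forms
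\[
\cE_a(F)=\|F-\Esp[F\mid W,\Xi]\|^2,\qquad \cE_b(F)=\|F-\Esp[F\mid d]\|^2 .
\]
Both are squared seminorms bounded by $\|F\|^2$. Let $\cE_c$ be the form of update (c). Given $z$, the labelling has law $\pi$. For functions of $z$, conditioning on $(W,\Xi)$ is the same as conditioning on $\mu$, and conditioning on $d$ is the same as conditioning on the partition.

Let $F$ be a function of $z$. The $z_i$ are independent given $\mu$, so the Efron--Stein inequality gives
\[
\cE_a(F)\le\sum_i\big\|F-\Esp[F\mid z_l,\ l\ne i]\big\|^2 .
\]
Since $\cE_c(F)=0$, this proves $\tau_{\rm Gibbs}\le\tau_{\rm cond}$.

For the upper bound, let $F$ be a function of $(z,\ell)$, and put
\[
D=(1+\theta)^2(\cE_a+\cE_b+\cE_c)(F),\qquad \bar F=\Esp[F\mid z],\qquad G=\Esp[\bar F\mid\mu],\qquad J=\Esp[G\mid z].
\]
Theorem~\ref{theo:ends}(i), applied given $z$, yields $\|F-\bar F\|^2\le CD$. Hence, by Pythagoras' theorem,
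\begin{equation}\label{eq:pyth}
\|\bar F-J\|^2+\|J-G\|^2=\cE_a(\bar F)\le CD .
\end{equation}
In particular $\|F-J\|^2\le CD$, and so $\cE_b(J)\le CD$. We show that $\|J-G\|^2$ controls the Metropolis increments of $J$.

Fix a bounded measurable version of $G$. For any finite sequence $z$, let $J(z)$ be the mean of $G$ under the Dirichlet process with parameter $\Lambda_z=\theta P_0+\sum_l\delta_{z_l}$. This extends $J$ to a symmetric function on sequences of every length. For $z$ of length $n$, put
\[
\Delta_z(s)=J(z,s)-J(z),\qquad \bar\Lambda_z=\Lambda_z/(\theta+n).
\]
By conjugacy, for every bounded $\phi$,
\[
\Esp\Big[G\int\phi\,d\mu\ \Big|\ z\Big]=\int\phi(s)J(z,s)\,\bar\Lambda_z(ds).
\]
Taking $\phi=1$ gives $\int\Delta_z\,d\bar\Lambda_z=0$. Taking $\phi=\Delta_z$ shows that, given $z$, the variable $\int\Delta_z\,d\mu$ has covariance $\int\Delta_z^2\,d\bar\Lambda_z$ with $G$. Its variance is $\int\Delta_z^2\,d\bar\Lambda_z/(\theta+n+1)$. By Cauchy--Schwarz,
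\begin{equation}\label{eq:reverse}
\int\Delta_z^2\,d\Lambda_z\le\Var(G\mid z).
\end{equation}
If $z'$ is obtained from $z$ by replacing $z_i$ with $s$, then
\[
J(z')-J(z)=\Delta_z(s)-\Delta_{z'}(z_i).
\]
By reversibility, the squares of the two terms on the right have the same integral under the stationary flux of the Metropolis update. Bound the acceptance probability by one and apply \eqref{eq:reverse}. The Dirichlet forms at $J$ of the $n$ Metropolis updates then add up to at most
\[
\frac{2n}{\theta+n-1}\,\Esp\int\Delta_z^2\,d\Lambda_z\le4\|J-G\|^2 .
\]
With \eqref{eq:pyth} this gives $\Var(J)\le C\tau_{\rm Met}D$, and therefore $\Var(F)\le C(1+\tau_{\rm Met})D$.

For the last claim, write $g_i=g(y_i|\cdot)$ and let $q_i$ be the proposal law. The density of the accepted Metropolis moves with respect to the Gibbs moves is $\int g_i\,dq_i/\max\{g_i(z_i),g_i(s)\}\ge1/L$. The comparison of the Dirichlet forms follows. \qed

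\subsection{Proof of Proposition \ref{prop:mix}}

Let $P_0$ be uniform on $[0,1]$, and let $g(\cdot|s)$ be uniform on $(s-\varepsilon,s+\varepsilon)$, with $\varepsilon<1/6$. Place half of the observations at $1/3$ and half at $2/3$. No cluster can contain both values. Subject to this restriction, an allocation with $k$ clusters has posterior probability proportional to $p(\ell)(2\varepsilon)^k$. So, as $\varepsilon\to0$, the posterior of $d$ converges in total variation to the law $\pi$ for two clusters of size $n/2$.

From an allocation with two clusters, update (a) can only move an observation to an empty atom within distance $\varepsilon$ of it. The conditional law of the weights and the empty atoms does not depend on $\varepsilon$, and the total weight of such atoms tends to zero almost surely. Thus, if $F$ is the indicator of a finite set of two-cluster allocations,
\[
\cE_a(F)\to0,\qquad\cE_b(F)=0,\qquad\cE_c(F)\to4\cE(F),\qquad\Var(F)\to\Var_\pi(F).
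\]
Conditioning on slice variables as well can only decrease $\cE_a$. Part (ii) follows by taking $F=\mathbf 1_\cT$ as in the proof of Theorem~\ref{theo:bb}(ii). For part (i), take $n=2$ and let $F$ be the indicator of one allocation. The partition is then deterministic, so update (b) alone samples $z$ from its posterior, and $\tau_{\rm Met}\le1$. \qed

\end{document}
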